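# Large Deviations of the Regret Under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

We ask how unlikely a forecaster can make a large regret in a finite partial-monitoring game. For every game, we determine the exact growth rate of the minimax exponential moment of the regret. It is the value of a one-round problem, and opponents with i.i.d. outcomes attain it. We then consider games that admit a Hannan-consistent forecaster and satisfy a regularity condition met by almost every loss matrix. When $1\ll\ln(1/\delta)\ll n$, the smallest regret that can be guaranteed over $n$ rounds with probability $1-\delta$ is $(\kappa+o(1))n^{2/3}\ln^{1/3}(1/\delta)$. The constant $\kappa$ comes from the cheapest factorization of the losses through the feedback, and it is the same for external and internal regret. When $\kappa>0$, the best almost sure rate is $n^{2/3}(\ln\ln n)^{1/3}$. We find its constant within a factor $2^{1/3}$ in general, and exactly for label-efficient prediction.

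*Key words:* repeated games; imperfect monitoring; large deviations; Hannan consistency; internal regret

## 1. A motivating example

A forecaster faces a sequence of signs $y_1,y_2,\ldots\in\{-1,1\}$. In each round she either guesses the sign or asks to see it. A guess costs $1$ if it is wrong and $0$ otherwise, and she is not told which was the case. A query always costs $1$. Her regret $R_n$ is her total cost minus that of the better constant guess.

Cesa-Bianchi, Lugosi, and Stoltz [4] used this label-efficient game to show that partial monitoring can force a regret of order $n^{2/3}$. They proved that the worst-case expected regret is at least $n^{2/3}/7$, and that $R_n\le 8n^{2/3}\ln^{1/3}(12/\delta)$ can be guaranteed with probability $1-\delta$. The upper bound concerns rare events, as does Hannan consistency itself, while the lower bound concerns the mean. How rare can the forecaster make the event of a large regret?

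The question has an exact answer. As $\delta\to0$ with $\ln(1/\delta)=o(n)$, the best guarantee at confidence $1-\delta$ is
$$\big(3\cdot16^{-1/3}+o(1)\big)\,n^{2/3}\ln^{1/3}(1/\delta),\qquad 3\cdot 16^{-1/3}\approx1.19 .$$
If the game never ends, the best almost sure guarantee is
$$\limsup_{n\to\infty}\frac{R_n}{n^{2/3}(\ln\ln n)^{1/3}}\le\frac94\,6^{-1/3}\approx1.24 .$$
We derive these statements from results on general games. In particular, we find the quantity that should replace the factor $k^*N$ in the general bound of [4].

## 2. Main definitions

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L=[\ell(i,y)]$ with entries in $[0,1]$, and a feedback matrix $\mathbf H=[h(i,y)]$ with entries in a finite set of signals. In round $t$ the opponent picks $y_t$, possibly at random and using the whole past. At the same time the forecaster draws $I_t$ from a distribution determined by her past actions and signals. She then sees only $h(I_t,y_t)$.

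For a *departure function* $\Phi$ from actions to actions, put
$$r_\Phi(i,y)=\ell(i,y)-\ell(\Phi(i),y),\qquad R_{\Phi,n}=\sum_{t=1}^n r_\Phi(I_t,y_t).$$
For a nonempty family $\mathcal F$ of such functions, let $R_n^{\mathcal F}=\max_{\Phi\in\mathcal F}R_{\Phi,n}$. The constant functions give the usual regret $R_n=\max_jR_{j,n}$. The family of all functions gives the internal (or swap) regret $R_n^{\rm int}\ge R_n$.

Let $\rho_n(\delta)$ be the infimum of the numbers $x$ for which some forecaster has $\mathbb P[R_n>x]\le\delta$ against every opponent. Define $\rho_n^{\rm int}(\delta)$ in the same way. For $\theta\in\mathbb R^M$ we write
$$\ell(i,\theta)=\sum_y\theta(y)\ell(i,y),\qquad \theta[i,s]=\sum_{y:\,h(i,y)=s}\theta(y).$$
We also extend $\ell$ linearly to distributions over actions. The *gap* of action $i$ at an outcome distribution $q$ is $\Delta_i(q)=\ell(i,q)-\min_j\ell(j,q)$. We call $i$ *optimal at $q$* if its gap is zero.

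Piccolboni and Schindelhauer [14] introduced forecasters based on a factorization $\mathbf L=\mathbf{KH}$. Cesa-Bianchi et al. [4] bounded their regret by a multiple of $(k^*Nn)^{2/3}(\ln N)^{1/3}\sqrt{\ln(1/\delta)}$, where $k^*\ge1$ bounds the entries of $\mathbf K$. Their bound on the internal regret has an extra factor $N$. Bartók et al. [2] and Lattimore and Szepesvári [12] classified finite games by the order of their minimax expected regret. The games of order $n^{2/3}$ are called *hard*.

The closest work to ours is exploration by optimization, due to Lattimore and Szepesvári [13]. Their high-probability variant already constrains a moment-generating function of the estimates. Foster et al. [6] developed this into high-probability bounds in terms of a Hellinger decision-estimation coefficient, with lower bounds when losses are observed. Lattimore [11] proved that i.i.d. opponents determine the exponent of $n$ in the expected regret. None of these results identifies the optimal exponential moments or the leading constant of $\rho_n(\delta)$. Neither do the high-probability lower bounds for bandits of Gerchinovitz and Lattimore [7]. The exact constants of Komiyama et al. [10] concern a different quantity, the logarithmic regret against one fixed distribution.

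## 3. Exponential moments of the regret

In this section the game is arbitrary. Fix a family $\mathcal F$ of size $D$ and a number $\eta>0$. Let $w$ be a distribution on $\mathcal F$, and let $\mathbf q=(q_\Phi)_{\Phi\in\mathcal F}$ be a family of outcome distributions. Define
$$T_\Phi(i,s)=\sum_{y:\,h(i,y)=s}q_\Phi(y)\,e^{\eta r_\Phi(i,y)}$$
and, with the convention $0^0=1$,
$$\psi(\eta)=\max_{w,\mathbf q}\ \min_i\ \ln\sum_s\prod_{\Phi}T_\Phi(i,s)^{w_\Phi}.\tag{1}$$
The sum over $s$ is a Hellinger transform of the signal laws of action $i$, each tilted by the corresponding regret.

**Theorem 3.1.** *Consider any game, any family $\mathcal F$, and any $\eta>0$. For every $n$ and every forecaster, some opponent with i.i.d. outcomes forces $\mathbb E\exp(\eta R_n^{\mathcal F})\ge e^{n\psi(\eta)}$. Moreover,*
$$\lim_{n\to\infty}\frac1n\ln\ \inf_{\rm forecasters}\ \sup_{\rm opponents}\mathbb E\exp(\eta R_n^{\mathcal F})=\psi(\eta).$$

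To construct the forecaster, we replace the geometric mean in (1) by a power mean. For $\alpha\in(0,1)$, let
$$F_i=\sum_s\Big(\sum_\Phi w_\Phi T_\Phi(i,s)^\alpha\Big)^{1/\alpha},\qquad \psi_\alpha(\eta)=\max_{w,\mathbf q}\min_i\ln F_i .$$
Put $\beta=\alpha/(1-\alpha)$, and let $\mathcal Z$ be the convex set of positive vectors $z$ with $\sum_\Phi w_\Phi z_\Phi^{-\beta}\le1$. For every nonnegative vector $T$,
$$\Big(\sum_\Phi w_\Phi T_\Phi^\alpha\Big)^{1/\alpha}=\inf_{z\in\mathcal Z}\sum_\Phi w_\Phi z_\Phi T_\Phi .\tag{2}$$
Hölder's inequality gives "$\le$". For positive $T$, equality holds at a vector $z_\Phi$ proportional to $T_\Phi^{\alpha-1}$. The general case follows by approximating $T$ from above.

**Lemma 3.1.** *For every $w$ and every $c>\psi_\alpha(\eta)$, there are a distribution $p$ over actions and real numbers $\hat r_\Phi(i,s)$ such that*
$$\sum_ip_i\exp\Big(\eta\big[r_\Phi(i,y)-\hat r_\Phi(i,h(i,y))\big]\Big)\le1\quad\text{for all }\Phi,y,\tag{3}$$
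$$\sum_\Phi w_\Phi\exp\big(\alpha\eta\,\hat r_\Phi(i,s)\big)\le e^{\alpha c}\quad\text{for all }i,s.\tag{4}$$

*Proof.* Consider the arrays $x_\Phi(i,s)=p_iz_\Phi(i,s)$, where $p$ is a distribution and each $z(i,s)$ belongs to $\mathcal Z$. They form a convex set, because $\mathcal Z$ is convex. The function
$$f(x,\mathbf q)=\sum_{\Phi,i,s}w_\Phi x_\Phi(i,s)T_\Phi(i,s)$$
is bilinear, and $\mathbf q$ ranges over a compact convex set. By the minimax theorem [15] and (2),
$$\inf_x\max_{\mathbf q}f=\max_{\mathbf q}\min_iF_i<e^c .$$
Hence there are $p$ and $z$ with $\sum_\Phi w_\Phi m_\Phi\le e^c$, where
$$m_\Phi=\max_y\sum_ip_i\,z_\Phi(i,h(i,y))\,e^{\eta r_\Phi(i,y)}.$$
Define $\hat r$ by $\exp(\eta\hat r_\Phi(i,s))=m_\Phi/z_\Phi(i,s)$. Then (3) holds by the definition of $m_\Phi$. By Hölder's inequality, the left side of (4) is at most
$$\Big(\sum_\Phi w_\Phi m_\Phi\Big)^\alpha\Big(\sum_\Phi w_\Phi z_\Phi(i,s)^{-\beta}\Big)^{1-\alpha}\le e^{\alpha c}.\qquad\square$$

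The forecaster of Figure 1 uses optimistic estimates, as in Auer et al. [1], and chooses them by optimization, as in [6, 13].

> **Parameters:** a family $\mathcal F$, a number $\alpha\in(0,1)$, and $\eta_1\ge\eta_2\ge\cdots>0$.
>
> **Initialization:** $\hat R_{\Phi,0}=0$ for all $\Phi\in\mathcal F$.
>
> For each round $t=1,2,\ldots$
>
> (1) let $w_{\Phi,t}$ be proportional to $\exp(\alpha\eta_t\hat R_{\Phi,t-1})$;
>
> (2) obtain $p$ and $\hat r$ from Lemma 3.1 with $w=w_t$, $\eta=\eta_t$, and $c=\psi_\alpha(\eta_t)+2^{-t}\eta_t$;
>
> (3) draw $I_t$ from $p$, and let $\hat R_{\Phi,t}=\hat R_{\Phi,t-1}+\hat r_\Phi(I_t,h(I_t,y_t))$.

FIGURE 1. The forecaster for general games.

**Theorem 3.2.** *Let*
$$C_n=1+\frac{\ln D}{\alpha\eta_n}+\sum_{t=1}^n\frac{\psi_\alpha(\eta_t)}{\eta_t}.$$
*Against every opponent, the forecaster of Figure 1 satisfies $\mathbb E\exp(\eta_n(R_n^{\mathcal F}-C_n))\le D$. Also, with probability at least $1-\delta$,*
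$$R_m^{\mathcal F}\le C_m+\frac{\ln(D/\delta)}{\eta_n}\qquad\text{for all }m\le n.$$

*Proof.* Inequality (4) and Lemma A.1 give $\hat R_{\Phi,m}\le C_m$ for all $\Phi$ and $m$, on every path. By Jensen's inequality, (3) remains true for the same $p$ and $\hat r$ when $\eta$ is decreased. Thus $\exp(\eta_n(R_{\Phi,m}-\hat R_{\Phi,m}))$, $m\le n$, is a supermartingale starting at $1$. Summing its expectation over $\Phi$ gives the first claim. Ville's inequality and a union bound give the second. □

*Proof of Theorem 3.1.* As $\alpha\downarrow0$, the continuous functions $\min_iF_i$ of $(w,\mathbf q)$ decrease pointwise to the exponential of the objective in (1). Let $\psi_0=\lim_{\alpha\downarrow0}\psi_\alpha(\eta)$. The sets $\{\min_iF_i\ge e^{\psi_0}\}$ are nonempty, compact, and nested, so they have a common point. Therefore the maximum in (1) is attained and equals $\psi_0$. Theorem 3.2 with $\eta_t=\eta$ shows that the upper limit in the theorem is at most $\psi_\alpha(\eta)$ for every $\alpha$. It is thus at most $\psi(\eta)$.

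For the lower bound, let $(w,\mathbf q)$ attain (1) and fix a forecaster. For a transcript $\omega=(i_1,s_1,\ldots,i_n,s_n)$, let $p(\omega)$ be the product of the conditional probabilities with which she selects $i_1,\ldots,i_n$ along it. Let $\mathbb E_\Phi$ refer to i.i.d. outcomes with law $q_\Phi$. Summing over the outcomes compatible with each transcript gives
$$\mathbb E_\Phi e^{\eta R_{\Phi,n}}=\sum_\omega p(\omega)\prod_{t=1}^nT_\Phi(i_t,s_t).$$
By Hölder's inequality,
$$\prod_\Phi\big(\mathbb E_\Phi e^{\eta R_{\Phi,n}}\big)^{w_\Phi}\ge\sum_\omega p(\omega)\prod_{t=1}^n\prod_\Phi T_\Phi(i_t,s_t)^{w_\Phi}\ge e^{n\psi(\eta)}.$$
For the last step, sum over $s_n,i_n,s_{n-1},i_{n-1},\ldots$ in this order. Each sum over a signal contributes a factor of at least $e^{\psi(\eta)}$, whatever the action. Hence one of the expectations on the left is at least $e^{n\psi(\eta)}$. □

This round-by-round treatment of a Hellinger transform is familiar from adaptive hypothesis testing; see Hayashi [9].

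## 4. Sharp bounds at high confidence

Let $\Pi$ be a minimal set of actions that contains an optimal action at every $q$. A *factorization* is an array $K=(k_j(i,s))_{j\in\Pi}$ such that, for some function $b$,
$$\sum_ik_j(i,h(i,y))=\ell(j,y)+b(y)\qquad\text{for all }j\in\Pi\text{ and all }y.\tag{5}$$
This is the condition $\mathbf L=\mathbf{KH}$, allowing any encoding of the signals and requiring only the loss differences that matter. We call the game *observable* if it has a factorization. These are the games that admit a Hannan-consistent forecaster [2, 4, 12].

Call $(q,\pi)$ a *tied pair* if $\pi$ is a distribution on $\Pi$ supported on actions optimal at $q$. With $k_\pi=\sum_j\pi_jk_j$, define
$$v_i(K,q,\pi)=\sum_sq[i,s]\sum_j\pi_j\big(k_j(i,s)-k_\pi(i,s)\big)^2,$$
$$\gamma(q,\pi)=\inf_K\sum_i\sqrt{\Delta_i(q)\,v_i(K,q,\pi)},\tag{6}$$
where the infimum is over factorizations. Each action is charged according to its gap and to the variance that the factorization places on it. Our constant is
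$$\kappa=3\,(\Gamma^2/2)^{1/3},\qquad \Gamma=\sup_{(q,\pi)\text{ tied}}\gamma(q,\pi).$$
Define $\Gamma_0$ and $\kappa_0$ in the same way, using only distributions $q$ of full support. If $\mathbf L=\mathbf{KH}$ with signals in $[-1,1]$, as in [4], then $\Gamma\le k^*N$.

A game is *regular* if every subset of $\Pi$ whose members are all optimal at some distribution has the same property at some distribution of full support. Lemma A.2 shows that almost every loss matrix is regular, and that $\kappa_0=\kappa$ in regular games.

**Theorem 4.1.** *Consider an observable game. As $\delta\to0$ and $\ln(1/\delta)/n\to0$,*
$$\kappa_0-o(1)\le\frac{\rho_n(\delta)}{n^{2/3}\ln^{1/3}(1/\delta)}\le\frac{\rho^{\rm int}_n(\delta)}{n^{2/3}\ln^{1/3}(1/\delta)}\le\kappa+o(1).$$
*The lower bound holds even if the opponent must use i.i.d. outcomes. If the game is regular, both ratios converge to $\kappa$.*

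The lower bound is proved in §5. For the upper bound, let $\mathcal F$ consist of all departure functions with values in $\Pi$. Then $R_n^{\mathcal F}=R_n^{\rm int}$, because the best replacement for each action can be found in $\Pi$.

**Lemma 4.1.** *For this family and every $\alpha\in(0,1)$,*
$$\limsup_{\eta\downarrow0}\ \eta^{-3/2}\psi_\alpha(\eta)\le\Gamma\sqrt{2/(1-\alpha)}.$$

*Proof.* Take a sequence $\eta\downarrow0$ that realizes the upper limit, with maximizers $(w,\mathbf q)$. We may assume $\psi_\alpha(\eta)\ge0$ along it, so that every $F_i\ge1$. Let $(\Phi,Y)$ have joint law $w_\Phi q_\Phi(y)$, and let $\bar q$ be the law of $Y$. Passing to a subsequence, assume that $w,\mathbf q,\bar q$ converge to $w^*,\mathbf q^*,q^*$.

*Step 1: In the limit, no signal carries information about $\Phi$.* For each $i$,
$$1\le\lim F_i=\sum_s\Big(\sum_\Phi w^*_\Phi\, q_\Phi^*[i,s]^\alpha\Big)^{1/\alpha}\le\sum_s\sum_\Phi w_\Phi^*\,q_\Phi^*[i,s]=1 .$$
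By strict concavity, $q^*_\Phi[i,s]$ is the same for all $\Phi$ in the support of $w^*$. So $\Phi$ and $h(i,Y)$ are independent under the limit law, for each $i$. By (5), the limit of $\mathbb E\,\ell(\Phi(i),Y)$ is then $\sum_\Phi w_\Phi^*\ell(\Phi(i),q^*)$. Hence
$$\lim\mathbb E\,r_\Phi(i,Y)\le\Delta_i(q^*).\tag{7}$$

*Step 2: A distribution over the optimal actions.* We adapt the stationary distribution used for internal regret; see Blum and Mansour [3]. Let $B$ be the set of actions of $\Pi$ that are optimal at $q^*$. Consider the Markov chain on $B$ that draws $\Phi$ from $w$, moves from $i$ to $\Phi(i)$ if $\Phi(i)\in B$, and otherwise stays at $i$. Let $\pi$ be a stationary distribution. Along a further subsequence, $\pi\to\pi^*$, and $(q^*,\pi^*)$ is a tied pair.

Let $\pi'$ be the law of $\Phi(I)$, where $I$ has law $\pi$ and is independent of $\Phi$. Put $d=\ell(\pi',\bar q)-\ell(\pi,\bar q)$. By stationarity, $\pi'$ is obtained from $\pi$ by moving the mass $\pi'(\Pi\setminus B)$ from $B$ to $\Pi\setminus B$. Near $q^*$, every action of $\Pi\setminus B$ is worse than every action of $B$ by at least some $c>0$. Thus, for small $\eta$,
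$$d\ge c\,\pi'(\Pi\setminus B)=(c/2)\|\pi'-\pi\|_1 .\tag{8}$$

*Step 3: Exploration.* Fix a factorization $K$ and positive numbers $u_1,\ldots,u_N$. Put $f_\Phi=k_{\pi'}-\sum_j\pi_jk_{\Phi(j)}$. Then $\sum_\Phi w_\Phi f_\Phi=0$, and (5) gives
$$\sum_i\mathbb E f_\Phi(i,h(i,Y))=d+\sum_i\pi_i\,\mathbb E\,r_\Phi(i,Y).\tag{9}$$
Apply (2) first with $z=1$, and then with $z_\Phi=(1+\beta\sqrt\eta\,f_\Phi(i,s)/u_i)^{-1/\beta}$. The second vector belongs to $\mathcal Z$ for small $\eta$. Taylor expansion gives the two bounds
$$F_i-1\le\eta\,\mathbb E\,r_\Phi(i,Y)+O(\eta^2),$$
$$F_i-1\le\eta\,\mathbb E\,r_\Phi(i,Y)-\frac{\sqrt\eta}{u_i}\mathbb Ef_\Phi(i,h(i,Y))+\frac{(1+\beta)\eta}{2u_i^2}\mathbb Ef_\Phi(i,h(i,Y))^2+O(\eta^{3/2}).$$
Multiply the first by $\pi_i$ and the second by $\sqrt\eta\,u_i$, and sum both over $i$. The weights add up to more than $1$, and $F_i-1\ge\psi_\alpha(\eta)\ge0$. Using (9), we obtain
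$$\psi_\alpha(\eta)\le-\eta d+\eta^{3/2}\sum_i\Big(u_i\,\mathbb E\,r_\Phi(i,Y)+\frac{1+\beta}{2u_i}\mathbb Ef_\Phi(i,h(i,Y))^2\Big)+O(\eta^2).\tag{10}$$

In particular $d=O(\sqrt\eta)$, so $\pi'\to\pi^*$ by (8). Jensen's inequality gives, at every $(i,s)$,
$$\sum_\Phi w_\Phi f_\Phi^2\le\sum_j\pi'_j(k_j-k_{\pi'})^2 .$$
Together with the independence in Step 1, this yields $\lim\mathbb Ef_\Phi(i,h(i,Y))^2\le v_i(K,q^*,\pi^*)$. By (7), (8), and (10), the upper limit in the lemma is at most
$$\sum_i\Big(u_i\Delta_i(q^*)+\frac{1+\beta}{2u_i}v_i(K,q^*,\pi^*)\Big).$$
The subsequence did not depend on $u$ or $K$. The infimum over both is $\sqrt{2(1+\beta)}\,\gamma(q^*,\pi^*)$, and $1+\beta=1/(1-\alpha)$. □

*Proof of the upper bound in Theorem 4.1.* Let $g>\sqrt2\,\Gamma$. By Lemma 4.1, we can fix $\alpha$ so that $\psi_\alpha(\eta)\le g\eta^{3/2}$ for small $\eta$. Put $\lambda=\ln(1/\delta)$ and use the constant parameter $\eta=a(\lambda/n)^{2/3}$. By Theorem 3.2, with probability at least $1-\delta$,
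$$R_n^{\rm int}\le\big(1/a+g\sqrt a+o(1)\big)n^{2/3}\lambda^{1/3}.$$
The best $a$ gives the constant $3(g/2)^{2/3}$, which tends to $\kappa$ as $g\downarrow\sqrt2\,\Gamma$. □

We now evaluate the constant in three games.

**Example 4.1 (Label-efficient prediction).** In the game of §1, the two guesses tie only at the uniform distribution, so the game is regular. There the query has gap $1/2$. On the query, the two rows of any factorization differ by $\pm y$ plus a constant. The least variance is therefore $\pi_1\pi_{-1}$, whose maximum is $1/4$. Hence $\Gamma^2=1/8$ and $\kappa=3\cdot16^{-1/3}$.

**Example 4.2 (Many queries).** Let $d\ge3$ be odd, and let the outcomes be the vectors $y\in\{-1,1\}^d$ with sum $\pm1$. Two actions guess the sum and return the constant signal $1$. Each of $d$ further actions costs $1$ and reveals one coordinate. Here $N=d+2$ and $k^*=1$.

The guesses tie at the uniform distribution. Under it the coordinates are centered with correlations $-1/d$, so $1,y_1,\ldots,y_d$ are linearly independent. The argument of Example 4.1 then applies to each query, and gives $\Gamma=d/\sqrt8$ and $\kappa=3\cdot16^{-1/3}(N-2)^{2/3}$. So the factor $N^{2/3}$ in the bound of [4] cannot be improved in general. This is a high-confidence form of the strong dependence on $N$ conjectured in [4, Remark 5.1].

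**Example 4.3 (Dynamic pricing).** Let $M=N\ge3$ and $c\in(0,1]$, and let
$$\ell(i,y)=\frac{y-i}N\mathbb 1_{i\le y}+c\,\mathbb 1_{i>y},\qquad h(i,y)=\mathbb 1_{i\le y}.$$
With $G_i=q[i,1]$, we have $\ell(i,q)=N^{-1}\sum_{l>i}G_l+c(1-G_i)$. All prices tie when $G_{i+1}=G_i\,c/(c+1/N)$, so the game is regular. We claim that
$$c/50\le\Gamma\le c/2 .$$
Thus $\kappa$ is of order $c^{2/3}$ for every number of prices, whereas the bound of [4] grows like $N^{2/3}$.

For the upper bound, use $k_j(i,s)=(s/N)\mathbb 1_{i>j}+c(1-s)\mathbb 1_{i=j}$. Let $a\le b$ be the extreme prices in the support of $\pi$. Only nonoptimal prices with $a<i<b$ contribute to (6). They have $\Delta_i\le c$ and $v_i\le G_i/(4N^2)$. The tie between $a$ and $b$ gives $N^{-1}\sum_{a<i\le b}G_i\le c$, and the Cauchy–Schwarz inequality gives $\gamma\le c/2$.

For the lower bound, put mass $g=c/(c+1-1/N)$ on outcome $N$ and the rest on outcome $1$. Prices $1$ and $N$ are optimal; let $\pi$ be uniform on them. For $1<i<N$ we have $\Delta_i=g(N-i)/N$. Since the functions $\mathbb 1_{i\le y}$ form a basis, every factorization has $v_i\ge g(1-g)/(4N^2)$ for these $i$. Therefore $\gamma\ge\frac13g\sqrt{1-g}\,(1-2/N)^{3/2}\ge c/50$.

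**Remark 4.1.** The constant $\kappa_0$ is positive exactly for hard games. In a hard game, there are two actions of $\Pi$ whose regions of optimality share a facet, and whose loss difference cannot be expressed through the signals of the actions optimal on that facet [12, Theorem 1]. A point $q$ in the relative interior of the facet has full support. Take $\pi$ uniform on the two actions. The infimum in (6) is that of a seminorm over a finite-dimensional affine space, so it is attained, and it cannot be zero. In the other observable games, regret $O(\sqrt{n\ln(e/\delta)})$ is attainable against every fixed sequence [12, Theorem 2]. Theorem 4.1 then forces $\kappa_0=0$.

## 5. A matching lower bound

Fix a tied pair $(q,\pi)$ such that $q$ has full support and $\gamma=\gamma(q,\pi)>0$. In this section $j$ ranges over the support of $\pi$, and $\Delta_i=\Delta_i(q)$. Let
$$\chi_i(\theta)=\sum_s\frac{\theta[i,s]^2}{q[i,s]},$$
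where the sum is over the signals that action $i$ can produce. The opponent's perturbations of $q$ come from a duality of the type introduced by Elfving [5] for optimal designs.

**Lemma 5.1.** *There are vectors $\theta_j\in\mathbb R^M$, each with coordinate sum zero, such that for every action $i$,*
$$\sum_j\pi_j\big(\ell(i,\theta_j)-\ell(j,\theta_j)\big)=\gamma,\qquad\sum_j\pi_j\chi_i(\theta_j)\le\Delta_i .$$

*Proof.* Rows $k_j$ outside the support of $\pi$ do not enter (6), and observability allows them to be filled in. We therefore omit them. On the space of all arrays, the sum in (6) is a seminorm $\|K\|$. Define a linear map by
$$(\mathcal HK)_j(y)=\sum_i(k_j-k_\pi)(i,h(i,y)).$$
The factorizations are the solutions of $(\mathcal HK)_j=\ell(j,\cdot)-\ell(\pi,\cdot)$. By the Hahn–Banach theorem, some linear functional $\varphi\le\|\cdot\|$ vanishes on $\ker\mathcal H$ and equals $\gamma$ on the factorizations. It can be written as
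$$\varphi(K)=-\sum_j\pi_j\langle\theta_j,(\mathcal HK)_j\rangle .$$
Since $\sum_j\pi_j(\mathcal HK)_j=0$, we may subtract a common vector so that $\sum_j\pi_j\theta_j=0$. Evaluating $\varphi$ at a factorization now gives the first claim.

Next fix $i$. Take $k_j(i,s)=-\theta_j[i,s]/q[i,s]$, with all other entries zero, and let $X=\sum_j\pi_j\chi_i(\theta_j)$. Then $\varphi(K)=X$ and $\|K\|=\sqrt{\Delta_iX}$, so $X\le\Delta_i$. For an optimal action $i$, this forces $\theta_j[i,s]=0$ for all $s$. Hence each $\theta_j$ has coordinate sum zero. □

The next theorem has two cases. The first concerns a fixed horizon. The second, used in §6, concerns a range of horizons and lets the perturbation grow with time.

**Theorem 5.1.** *Let $x>0$, and assume one of the following:*

*(a) $\nu=0$ and $x^3<\frac{27}2\gamma^2$;*

*(b) $\nu=\frac13$ and $x^3<\frac98\cdot\frac{27}2\gamma^2$.*

*There are $\tau_0\in(0,1]$, equal to $1$ in case (a), and a finite set $\mathcal A\subset[0,\infty)$ with the following property. Let $\lambda$ and $n/\lambda$ be large enough, and put $\varepsilon=(\lambda/n)^{1/3}$. For every forecaster there are $j$ and $a\in\mathcal A$ such that, if the $y_t$ are independent with laws $q+a\varepsilon(t/n)^\nu\theta_j$, then*
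$$\mathbb P\big[R_{j,m}>x\,m^{2/3}\lambda^{1/3}\text{ for some }m\in[\tau_0n,n]\big]>e^{-\lambda}.$$

*Proof.* Put $f_t=\varepsilon(t/n)^\nu$ and $c_m=m^{2/3}\lambda^{1/3}$. Define
$$U_m=\frac1{c_m}\sum_{t\le m}\Delta_{I_t},\qquad W_m=\frac1{c_m}\sum_{t\le m}(t/m)^{2\nu}\Delta_{I_t},$$
$$G_{j,m}=\frac1{c_m}\sum_{t\le m}f_t\big(\ell(I_t,\theta_j)-\ell(j,\theta_j)\big),\qquad X_{j,m}=\frac1\lambda\sum_{t\le m}f_t^2\chi_{I_t}(\theta_j).$$
Here $U$ measures the cost of exploration, $G_j$ the regret caused by perturbation $j$, and $X_j$ the information collected about it. The $G_{j,m}$ are uniformly bounded. With $\tau=m/n$, Lemma 5.1 gives
$$0\le W_m\le U_m,\qquad\sum_j\pi_jG_{j,m}\ge\frac{\gamma\,\tau^{\nu+1/3}}{1+\nu},\qquad\sum_j\pi_jX_{j,m}\le\tau^{2\nu+2/3}W_m.\tag{11}$$

*Step 1: Choice of the horizon.* In case (a), take $m=n$. In case (b), fix $\xi_0>0$ with $(2x+\xi_0)^3<\frac{243}2\gamma^2$. Let $m$ be the first time at or after $\tau_0n$ at which
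$$U_m\ge x+1\qquad\text{or}\qquad4W_m\le2U_m+\xi_0 .$$
At every earlier time $t\ge\tau_0n$,
$$U_{t+1}-W_{t+1}=(1+1/t)^{-2/3}U_t-(1+1/t)^{-4/3}W_t\ge U_t-W_t+\frac{\xi_0}{3t}-O(t^{-2}).$$
Also $0\le U_t-W_t\le x+1$ at those times. If $\tau_0$ is small enough, it follows that $m\le n$ on every path, for all large $n$.

*Step 2: Choice of the perturbation.* We drop the index $m$. We claim that there are $\xi\in(0,1)$ and a finite set $\mathcal A$, independent of $n$, $\lambda$, and the forecaster, such that on every path some $j$ and some $a\in\mathcal A$ satisfy
$$U+aG_j\ge x+\xi,\qquad a^2X_j\le2(1-\xi).\tag{12}$$
If $U\ge x+1$, take $a=0$. Otherwise $(\tau,U,W,G,X)$ lies in a fixed compact set. This set is defined by $\tau\in[\tau_0,1]$, $U\le x+1$, $X\ge0$, the bound on $G$, the inequalities (11), and, in case (b), $4W\le2U+\xi_0$. By compactness, it suffices to find at each of its points some $j$ and $a\ge0$ with $U+aG_j>x$ and $a^2X_j<2$.

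Suppose there are none. Then $U\le x$, and $G_j\le(x-U)\sqrt{X_j/2}$ for all $j$. Averaging over $\pi$ and using (11), we get
$$\frac{2\gamma^2}{(1+\nu)^2}\le(x-U)^2W .$$
In case (a), the right side is at most $(x-U)^2U\le4x^3/27$, a contradiction. In case (b), the arithmetic–geometric mean inequality gives
$$\tfrac92\gamma^2\le(x-U)^2\,4W\le\big((2x+\xi_0)/3\big)^3,$$
again a contradiction. This proves the claim.

*Step 3: Change of measure.* Let $\mathbb Q$ refer to i.i.d. outcomes with law $q$. For some pair $(j,a)$, the event $E$ that (12) holds has $\mathbb Q[E]\ge p_0=1/(N|\mathcal A|)$. Let $\mathbb P$ refer to the corresponding perturbed outcomes. The log-likelihood ratio of the actions and signals up to time $t$ is
$$S_t=\sum_{l\le t}\ln(1+\zeta_l),\qquad\zeta_l=af_l\,\frac{\theta_j[I_l,s_l]}{q[I_l,s_l]},$$
where $s_l$ is the signal of round $l$. Under $\mathbb Q$, given the past and $I_l$, the variable $\zeta_l$ has mean zero and variance $a^2f_l^2\chi_{I_l}(\theta_j)$. It is also uniformly $O(\varepsilon)$.

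Let $b=\xi/2$. For small $\zeta$ we have $(1+\zeta)^{-b}\le1-b\zeta+b(1+\xi)\zeta^2/2$. Thus
$$\exp\big(-b\,[S_t+(1+\xi)a^2\lambda X_{j,t}/2]\big)$$
is a $\mathbb Q$-supermartingale. With probability at least $1-p_0/2$, it never exceeds $2/p_0$. On the intersection of this event with $E$, (12) gives $S_m\ge-(1-\xi^2)\lambda-O(1)$. The event $E$ is determined by the transcript up to the stopping time $m$. Hence, for large $\lambda$,
$$\mathbb P[E]=\mathbb E_{\mathbb Q}\big[e^{S_m}\mathbb 1_E\big]>2e^{-\lambda}.$$

Finally, $R_{j,t}-c_t(U_t+aG_{j,t})$ is a $\mathbb P$-martingale. By the maximal Hoeffding–Azuma inequality, it reaches $-\xi\tau_0^{2/3}n\varepsilon$ by time $n$ with probability at most
$$\exp\big(-\xi^2\tau_0^{4/3}\lambda/(2\varepsilon)\big)\le e^{-\lambda}$$
for small $\varepsilon$. On the rest of $E$, (12) gives $R_{j,m}>xc_m$. □

Case (a) with $\lambda=\ln(1/\delta)$ proves the lower bound of Theorem 4.1 when $\kappa_0>0$. When $\kappa_0=0$, it suffices to note that a constant outcome sequence forces $R_n\ge0$.

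## 6. The rate of Hannan consistency

Put $\lambda_n=\ln\ln(n+15)$ and $\phi_n=n^{2/3}\lambda_n^{1/3}$. Let $\Lambda$ be the infimum of the numbers $x$ for which some forecaster has $\limsup R_n/\phi_n\le x$ almost surely against every opponent. Define $\Lambda^{\rm int}$ likewise.

**Theorem 6.1.** *In every observable game,*
$$(9/8)^{1/3}\kappa_0\le\Lambda\le\Lambda^{\rm int}\le(9/4)^{1/3}\kappa .$$
*In particular, $n^{2/3}(\ln\ln n)^{1/3}$ is the optimal almost sure order of the regret in every hard game.*

*Proof.* For the upper bound, choose $g$ and $\alpha$ as in the proof of Theorem 4.1. Run the forecaster of Figure 1 with $\eta_t=a(\lambda_t/t)^{2/3}$. For $k\ge3$, let
$$n_k=\lceil e^{k/\ln k}\rceil,\qquad\delta_k=1/(k\ln^2k).\tag{13}$$
Then $n_{k+1}/n_k\to1$, $\sum_k\delta_k<\infty$, and $\ln(1/\delta_k)\sim\lambda_{n_k}$. Theorem 3.2 and the Borel–Cantelli lemma give
$$\limsup R_n^{\rm int}/\phi_n\le1/a+\tfrac32g\sqrt a\qquad\text{almost surely}.$$
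Minimize over $a$ and let $g\downarrow\sqrt2\,\Gamma$.

For the lower bound we may assume $\kappa_0>0$. Let $0<x<(9/8)^{1/3}\kappa_0$, and choose a tied pair to which Theorem 5.1(b) applies. Fix a forecaster and a large integer $b$, and divide time into blocks of lengths $b^k$. Given the past, her play in block $k$ is itself a forecaster. The opponent answers it as in Theorem 5.1(b), with $n=b^k$ and $\lambda=\ln k$. In the finitely many blocks that are too short for the theorem, he draws outcomes from $q$.

The event of that theorem has conditional probability greater than $1/k$. By Lévy's conditional Borel–Cantelli lemma, it occurs in infinitely many blocks, almost surely.

It remains to account for the earlier blocks. For each $j$ in the support of $\pi$, the conditional mean of the regret in a round of block $l$ is at least $-C(b^{-l}\ln l)^{1/3}$, where $C$ does not depend on $b$. The martingale fluctuations up to time $n$ are almost surely $O(\sqrt{n\ln n})$. So the regret against $j$ before block $k$ is at least
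$$-\Big(\frac C{b^{2/3}-1}+o(1)\Big)b^{2k/3}(\ln k)^{1/3}.$$
At most $b^k/(b-1)$ rounds precede that block, and a success occurs after at least $\tau_0b^k$ of its rounds. Hence, almost surely,
$$\limsup_n\frac{R_n}{\phi_n}\ge\Big(x-\frac{C\tau_0^{-2/3}}{b^{2/3}-1}\Big)\Big(1+\frac1{\tau_0(b-1)}\Big)^{-2/3}.$$
The right side tends to $x$ as $b\to\infty$. □

In regular hard games, then, serving all horizons costs strictly more than serving one. A gap of this kind is known for two experts with full information (Harvey et al. [8]). We now show that the factor $(9/8)^{1/3}$ is exact for the game of §1.

**Theorem 6.2.** *In the label-efficient game, $\Lambda=(9/8)^{1/3}\kappa=\frac94\,6^{-1/3}$.*

Write $I_t=\pm1$ for a guess and $I_t=0$ for a query, and let $Z_t=\mathbb 1_{I_t=0}$. The regret against the guess $\sigma$ satisfies
$$2R_{\sigma,n}=\sum_{t\le n}\big(Z_t+(\sigma-I_t)y_t\big).$$
The forecaster is shown in Figure 2. The regrets against the two guesses are estimated with different variances, and the term $d_t$ corrects for this difference at the current horizon.

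> **Parameters:** $\varepsilon_t=(\lambda_t/(6t))^{1/3}$, $\eta_t=4\varepsilon_t^2$, and $\mu_t=\eta_t/\sqrt{\lambda_t}$.
>
> **Initialization:** $B_0=0$ and $\eta_0=\eta_1$.
>
> For each round $t=1,2,\ldots$
>
> (1) let $w_{\sigma,t}$ be proportional to $\exp(\mu_t\sum_{l<t}g_{\sigma,l})$, and let $a_t=w_{1,t}-w_{-1,t}$;
>
> (2) if $|a_t|\le1-\varepsilon_t$, query with probability $p_t=\varepsilon_t$ and guess $\sigma$ with probability $(1-\varepsilon_t+\sigma a_t)/2$;
>
> (3) if $|a_t|>1-\varepsilon_t$, query with probability $p_t=\varepsilon_t/2$ and otherwise guess the sign of $a_t$;
>
> (4) let $\hat y_t=Z_ty_t/p_t$, $B_t=B_{t-1}+a_t/\varepsilon_t$, $d_t=\eta_tB_t-\eta_{t-1}B_{t-1}$, and
> $$g_{\sigma,t}=(\sigma-a_t)(\hat y_t-d_t)+\frac{\eta_t}2(\sigma-a_t)^2\Big(\frac1{p_t}-\frac1{\varepsilon_t}\Big).$$

FIGURE 2. A forecaster with the optimal almost sure constant for label-efficient prediction.

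*Proof.* The lower bound follows from Theorem 6.1 and Example 4.1. For the upper bound, all estimates below hold almost surely, and sums over time range over $t\le n$.

*Step 1: Deviations.* In both kinds of round, the conditional mean of $I_t$ is within $\varepsilon_t-p_t$ of $a_t$. The Hoeffding–Azuma inequality and the Borel–Cantelli lemma give $\sum Z_t=O(\phi_n)$ and
$$2R_{\sigma,n}\le\sum\varepsilon_t+\sum(\sigma-a_t)y_t+o(\phi_n).\tag{14}$$
The variable $(\sigma-a_t)(y_t-\hat y_t)$ is conditionally centered and is $O(1/\varepsilon_t)$. Its conditional variance is at most $(\sigma-a_t)^2/p_t$. For $0<\eta\le\eta_t$, its conditional log-moment-generating function at $\eta$ is therefore at most $\eta^2(\sigma-a_t)^2/(2p_t)+O(\eta^2)$. Apply Ville's inequality up to the times $n_k$ of (13), with $\eta=\eta_{n_k}$ and level $\delta_k$. The Borel–Cantelli lemma gives
$$\sum(\sigma-a_t)(y_t-\hat y_t)\le\frac{\lambda_n}{\eta_n}+\frac{\eta_n}2\sum\frac{(\sigma-a_t)^2}{p_t}+o(\phi_n).\tag{15}$$
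Now use $\eta_n\le\eta_t$, the identity $(\sigma-a_t)^2=1-2\sigma a_t+a_t^2$, and $\eta_nB_n=\sum d_t$. Inequalities (14) and (15) yield
$$2R_{\sigma,n}\le\sum\varepsilon_t+\frac{\lambda_n}{\eta_n}+\frac{\eta_n}2\sum\frac1{\varepsilon_t}+\sum g_{\sigma,t}-H_n+o(\phi_n),\tag{16}$$
where
$$H_n=\sum\Big(a_td_t-\frac{\eta_na_t^2}{2\varepsilon_t}\Big).$$
Each of the first three terms in (16) is asymptotic to $\frac32n\varepsilon_n=\frac32\,6^{-1/3}\phi_n$. It remains to show that $\sum g_{\sigma,t}\le o(\phi_n)$ and $H_n\ge-o(\phi_n)$.

*Step 2: The weights.* The average of $g_{\sigma,t}$ under $w_t$ is zero in rounds of the first kind. In the other rounds it is $\eta_t(1-a_t^2)/(2\varepsilon_t)\le\eta_t$. Since $|B_t|\le t/\varepsilon_t$, we have $d_t=O(\varepsilon_t)$ and $g_{\sigma,t}=O(1+Z_t/\varepsilon_t)$. In particular, $\mu_tg_{\sigma,t}$ is bounded. Lemma A.1 and a second-order expansion give
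$$\sum g_{\sigma,t}\le\frac{\ln2}{\mu_n}+\sum O\big(\eta_t+Z_t/\sqrt{\lambda_t}\big)=o(\phi_n).$$

*Step 3: An inequality of Hardy type.* Put $b_t=\varepsilon_tB_{t-1}/t\in[-1,1]$ and $z_t=\eta_n/\eta_t\in(0,1]$. Define $P_0=0$ and
$$P_t=\frac23\Big(\eta_t-\frac{\eta_n}2\Big)\frac{\varepsilon_tB_t^2}t\ge0 .$$
We have $\varepsilon_{t-1}/\varepsilon_t=1+(\frac13+o(1))/t$. Hence the $t$th term of $H_n$ equals
$$4\varepsilon_t\Big[\big(1-\tfrac{z_t}2\big)a_t^2-\tfrac23a_tb_t+o(1)\Big],$$
while
$$P_t-P_{t-1}=4\varepsilon_t\Big[\tfrac43\big(1-\tfrac{z_t}2\big)a_tb_t-\tfrac23\big(2-\tfrac23z_t\big)b_t^2+o(1)\Big].$$
The error terms are bounded and vanish as $t\to\infty$, uniformly in $n\ge t$. The first expression minus the second is
$$4\varepsilon_t\Big[\tfrac23\big(2-\tfrac23z_t\big)\big(b_t-\tfrac34a_t\big)^2+\tfrac14(1-z_t)a_t^2+o(1)\Big].$$
Both squares have nonnegative coefficients. Summing over $t$ gives $H_n\ge P_n-o(\phi_n)\ge-o(\phi_n)$, as required. □

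## 7. Random feedback and remaining questions

Suppose that the signal is drawn from a known law $\mu_{(i,y)}$. Replace each sum over $\{y:h(i,y)=s\}$ by a sum over all $y$ with weights $\mu_{(i,y)}(s)$, and average over the signal in (3), (5), and the definition of $\mathcal H$. The proofs of Theorems 3.1, 3.2, 4.1, 5.1, and 6.1 then apply with $h(i,Y)$ read as the random signal.

Three questions are not settled here. For games that are not regular, Theorem 4.1 only places the constant between $\kappa_0$ and $\kappa$. For regular games in general, Theorem 6.1 leaves a factor $2^{1/3}$. Finally, Theorem 3.1 and Markov's inequality show that $\mathbb P[R_n>xn]$ can be made to decay with exponent $\sup_{\eta>0}(\eta x-\psi(\eta))$. We have not shown that this exponent is optimal for a fixed $x>0$.

## Appendix A. Basic lemmas

We use two standard maximal inequalities. Ville's inequality states that a nonnegative supermartingale starting at $1$ reaches $1/\delta$ with probability at most $\delta$. The Hoeffding–Azuma inequality applies to a martingale starting at $0$ whose increments lie in predictable intervals of length $2$. It states that such a martingale reaches $x>0$ by time $n$ with probability at most $e^{-x^2/(2n)}$.

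The first lemma is the usual bound for exponential weights with a decreasing parameter.

**Lemma A.1.** *Let $g_{\Phi,t}$ be real numbers, with $\Phi$ ranging over a set of size $D$. Let $\mu_1\ge\mu_2\ge\cdots>0$, and let $w_{\Phi,t}$ be proportional to $\exp(\mu_t\sum_{l<t}g_{\Phi,l})$. Then*
$$\max_\Phi\sum_{t\le n}g_{\Phi,t}\le\frac{\ln D}{\mu_n}+\sum_{t\le n}\frac1{\mu_t}\ln\sum_\Phi w_{\Phi,t}e^{\mu_tg_{\Phi,t}}.$$

*Proof.* Let $\Psi_t(\mu)=\mu^{-1}\ln\big(D^{-1}\sum_\Phi\exp(\mu\sum_{l\le t}g_{\Phi,l})\big)$. This is nondecreasing in $\mu$, by Jensen's inequality. The $t$th summand on the right is $\Psi_t(\mu_t)-\Psi_{t-1}(\mu_t)$, so the sum is at least $\Psi_n(\mu_n)$. Keeping only the largest term inside $\Psi_n(\mu_n)$ finishes the proof. □

**Lemma A.2.** *In a regular observable game, $\Gamma_0=\Gamma$. Lebesgue-almost every loss matrix is regular.*

*Proof.* Let $(q,\pi)$ be tied, and choose $q'$ of full support with $(q',\pi)$ tied. For $0<t<1$, the distribution $q_t=(1-t)q+tq'$ has full support, and $(q_t,\pi)$ is tied. Both $\Delta_i$ and $v_i$ are nonnegative and affine along this segment. Hence $\gamma(q_t,\pi)\ge(1-t)\gamma(q,\pi)$, which proves the first claim.

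For almost every $\mathbf L$ and every action $j_0$, all square submatrices of $[\ell(j,y)-\ell(j_0,y)]_{j\ne j_0,\,y}$ are invertible. Fix such an $\mathbf L$. Let $A$ be the set of actions optimal at $q$, and take $j_0\in A$. The submatrix with rows in $A\setminus\{j_0\}$ and columns in the support of $q$ annihilates $q$. It therefore lacks full column rank, and so has full row rank. Thus some vector $\theta$, equal to $1$ outside the support of $q$, satisfies $\ell(j,\theta)=\ell(j_0,\theta)$ for all $j\in A$. For small $t>0$, the normalization of $q+t\theta$ has full support and the same optimal actions as $q$. □

## References

[1] Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

[2] Bartók, G., D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári. 2014. Partial monitoring—Classification, regret bounds, and algorithms. *Math. Oper. Res.* **39** 967–997.

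[3] Blum, A., Y. Mansour. 2007. From external to internal regret. *J. Machine Learn. Res.* **8** 1307–1324.

[4] Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2006. Regret minimization under partial monitoring. *Math. Oper. Res.* **31** 562–580.

[5] Elfving, G. 1952. Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

[6] Foster, D. J., A. Rakhlin, A. Sekhari, K. Sridharan. 2022. On the complexity of adversarial decision making. arXiv:2206.13063.

[7] Gerchinovitz, S., T. Lattimore. 2016. Refined lower bounds for adversarial bandits. *Adv. Neural Inform. Processing Systems* **29**.

[8] Harvey, N. J. A., C. Liaw, E. Perkins, S. Randhawa. 2020. Optimal anytime regret with two experts. arXiv:2002.08994.

[9] Hayashi, M. 2009. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* **55** 3807–3820.

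[10] Komiyama, J., J. Honda, H. Nakagawa. 2015. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. arXiv:1509.09011.

[11] Lattimore, T. 2022. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997.

[12] Lattimore, T., C. Szepesvári. 2018. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. arXiv:1805.09247.

[13] Lattimore, T., C. Szepesvári. 2019. Exploration by optimisation in partial monitoring. arXiv:1907.05772.

[14] Piccolboni, A., C. Schindelhauer. 2001. Discrete prediction games with arbitrary feedback and loss. *Proc. 14th Annual Conf. Comput. Learn. Theory*, 208–223.

[15] Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8** 171–176.
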